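\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\PRC}{P_{\mathrm{RC}}}
\newcommand{\Rc}{R_{\mathrm{crit}}}
\newcommand{\bl}{\bar{\lambda}}

\title{Explicit Codes with the Exact Asymptotics of\\ Random Coding Error Probability at High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
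The error probability of random coding is known with vanishing relative error, but the formulas do not identify a code that attains it. This paper constructs such codes deterministically in polynomial time, given the input distribution to logarithmically many digits. We treat the average error of maximum likelihood decoding on memoryless channels with a finite input alphabet and nonconstant information density. The rate must satisfy a single-letter inequality, which always holds on an interval ending at the mutual information. For binary-input channels with the optimal input, it holds at every rate below capacity where the random coding and sphere-packing exponents agree. At each fixed rate in our range strictly between the critical rate and the mutual information, the error probability of our codes is $1+o(1)$ times that of random coding. At rates in our range not exceeding the critical rate, it is at most that large. At fixed error probability, the codes come within an arbitrarily small number of nats of random coding. Encoding takes polynomial time; no efficient decoder is claimed.
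\end{abstract}

\section{Introduction}

The mean error probability $\PRC$ of a code with independent random letters is the standard benchmark of channel coding. Its exponent is classical \cite{gallager}. Finer estimates were obtained by Dobrushin \cite{dobrushin}, Gallager \cite{tight}, Altu\u{g} and Wagner \cite{aw}, and Scarlett et al.\ \cite{scarlett}. Honda \cite{honda15,honda17} determined $\PRC$ up to a factor $1+o(1)$ at every fixed rate below the mutual information. Above the critical rate his constant involves the gamma function, and in lattice cases it oscillates with the block length.

These formulas imply that some code is at least as good as $\PRC$, but they give no way to write one down. Drawing a code at random takes exponential space, and evaluating its error probability directly takes exponential time. It is therefore natural to ask whether the exact asymptotics can be realized by an \emph{explicit} code, that is, one that is built and encoded deterministically in time polynomial in the block length.

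The classical explicit constructions have much coarser guarantees. The codes of Forney \cite{forney} and of Delsarte and Piret \cite{dp} achieve capacity, with a guaranteed exponent below that of random coding. Thommesen \cite{thommesen} attained the random coding exponent by concatenation under maximum likelihood decoding, using independent random inner codes. Ahlswede and Dueck \cite{ad} attained it with a small number of permutations, whose existence they proved by random choice. Concatenation with a single inner code and a random outer code is studied in \cite{bjt,dmw}. At fixed error probability, nearly optimal scaling of the gap to capacity is known for polar codes with large kernels \cite{gry}, and optimal scaling was recently obtained for Reed--Muller codes on the erasure channel \cite{rm}. None of these results determines the error probability with vanishing relative error.

In this paper we construct explicit codes whose average error probability under maximum likelihood decoding is $(1+o(1))\PRC$. The input alphabet is finite and the information density is assumed to be nonconstant. The channel may be asymmetric, singular or lattice, and its output may be continuous. The rate must satisfy an inequality that we call admissibility. Equality is proved for admissible rates between the critical rate and the mutual information, and the upper bound for lower admissible rates. All rates close to the mutual information are admissible. For binary inputs with the optimal distribution, so is the whole range below capacity in which random coding meets the sphere-packing exponent. We also match random coding at fixed error probability up to $o(n^{-1/2})$, the precision that decides the constant term of $\log M$. The codes are nonlinear, and the results concern neither maximal error nor decoding complexity.

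There are two difficulties. The first is to count pairs of codewords of a fixed code with vanishing relative error. We concatenate a Reed--Solomon code with nonlinear inner tables that have small Fourier coefficients, and sum over the dual code. Searching for a short inner code is Forney's idea, and such dual sums are used to study leakage from secret sharing \cite{bdir}.

The second difficulty is that pairs do not suffice above the critical rate, where the union bound loses a constant factor. Honda's constant expresses a Poisson law for the number of competing codewords, and this involves tuples of every size. We obtain the Poisson law from a symmetry. Each codeword receives a very short header. Automorphisms of the Reed--Solomon code reassign the headers without changing the error probability. One fixed code can then be analyzed as if its headers were random.

\section{Preliminary}

Let $\X$ be a finite input alphabet and $P$ a distribution on it with $p_*=\min_xP(x)>0$. The output alphabet is any measurable space. We write $W(y|x)$ for the channel density with respect to the output distribution $P_Y$, and $I$ for the mutual information. Logarithms are natural. \emph{Throughout, the information density $\log W(Y|X)$ is assumed not to be almost surely constant.} For binary inputs this excludes only useless and noiseless channels.

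A code $\C$ is a list of $M$ words of $\X^n$. Its average error probability under maximum likelihood decoding is $\Pe(\C)$, which does not depend on how ties are broken. The mean of $\Pe(\C)$ when all letters are drawn independently from $P$ is $\PRC(n,M)$. The letters $X,X'$, and the coordinates of $\bm X,\bm X',\bm A,\bm A'$, are independent with law $P$. We write $a\land b$ and $a\lor b$ for the minimum and maximum.

\subsection{Error Exponent}

Gallager's function
\[
E_0(\rho)=-\log\int\Big(\sum_xP(x)W(y|x)^{1/(1+\rho)}\Big)^{1+\rho}\rd P_Y(y)
\]
is strictly concave under our assumption \cite{gallager}. For $0<R\le I$, let $\rho\in[0,1]$ maximize $E_0(\rho)-\rho R$. Then $\rho=1$ for $R\le\Rc=E_0'(1)$, and $R=E_0'(\rho)$ for $R\ge \Rc$. Define
\[
v(x,y)=\frac{W(y|x)^{1/(1+\rho)}}{\E[W(y|X')^{1/(1+\rho)}]},\qquad
\frac{\rd Q}{\rd P_Y}(y)=\e^{E_0(\rho)}\big(\E[W(y|X')^{1/(1+\rho)}]\big)^{1+\rho}.
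\]
Then $Q$ is a probability measure, $0\le v\le1/p_*$, and
\begin{equation}\label{tilt}
\E[v(X,y)]=1,\qquad W(\rd y|x)=\e^{-E_0(\rho)}v(x,y)^{1+\rho}Q(\rd y).
\end{equation}
The law $V(x,\rd y)=P(x)v(x,y)Q(\rd y)$ satisfies $\E_V[\log v]=E_0'(\rho)$. In the notation of \cite{honda17}, $v=\e^{-Z(\eta)}$ and $V=P_\rho$.

The channel is \emph{singular} if, for almost every $y$, all nonzero values of $v(\cdot,y)$ equal one number $v(y)$. Put
\[
U_n=M^\rho\e^{-nE_0(\rho)},\qquad
B_n=\begin{cases}n^{-1/2}&\text{for a singular channel},\\ n^{-(1+\rho)/2}&\text{otherwise}.\end{cases}
\]
Thus $U_n$ is Gallager's bound, and $B_n$ is the order of the prefactor above the critical rate.

\subsection{Admissible Rates}

Let $\kappa(x)=\E_Q[v(x,Y)]$ and $\kappa(x,x')=\E_Q[v(x,Y)v(x',Y)]$. We extend $v$ and $\kappa$ to words by taking products over coordinates. Set
\[
\sigma_0=\frac{E_0(\rho)}{\rho},\qquad
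\Delta_1=\log\E[\kappa(X)^2],\qquad
\Delta_2=\frac12\log\E[\kappa(X,X')^2],\qquad
\Delta=\Delta_1\lor\Big(\Delta_2\land\frac{\sigma_0}2\Big),
\]
with $\sigma_0=I$ at $\rho=0$. Note that $\sigma_0\ge R$ and $\Delta\ge0$.

\begin{definition}
A rate $R\in(0,I]$ is admissible if $\sigma_0+\Delta<2R$.
\end{definition}

At $R=I$ we have $\Delta_1=0$ and $\sigma_0+\Delta\le3I/2$. By continuity, all rates in some interval $(R_*,I]$ with $R_*<I$ are admissible. If $\rho>0$ and $P$ maximizes $E_0(\rho)$, stationarity in $P$ gives $\kappa(x)=1$ for all $x$. In that case $E_0(\rho)<\frac43\rho R$ is sufficient.

\section{Exact Asymptotics for Explicit Codes}

Our main result compares one deterministic code with the random ensemble.

\begin{theorem}\label{main}
Let $\X$ be finite, the information density nonconstant, and $R\in(0,I]$ admissible. Let $M_0=M_0(n)$ be integers with $\log M_0=nR+o(n)$. There is a deterministic algorithm that, for all large $n$, takes $n$, $M_0$ and $O(\log n)$ digits of $P$ and builds in polynomial time a polynomial-time encoder for a code $\C_n$. This code has length $n$ and size $M\in[M_0,(1+1/n)M_0]$, and
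\begin{align}
\Pe(\C_n)&=\PRC(n,M)+o(B_nU_n)&&\text{if }R>\Rc,\label{above}\\
\Pe(\C_n)&\le(1+o(1))\PRC(n,M)+O(B_nU_n)&&\text{if }R\le\Rc.\label{below}
\end{align}
\end{theorem}

The algorithm is given in Sect.~\ref{construction}. It uses the channel only through three constants, on which the degree of its running time depends. Section~\ref{outline} outlines the proof, and Appendices \ref{app_table}--\ref{app_main} give it in full. The next theorem, proved in Appendix~\ref{app_cons}, shows that the remainders are negligible at fixed rate and at fixed error probability.

\begin{theorem}\label{cons}
Under the assumptions of Theorem \ref{main}, the codes $\C_n$ have the following properties.
\begin{enumerate}
\item[(i)] If $R<I$ is admissible and $M_0=\lceil\e^{nR}\rceil$, then
\[
\lim_{n\to\infty}\frac{\Pe(\C_n)}{\PRC(n,M_0)}=1\quad\text{if }R>\Rc,\qquad
\limsup_{n\to\infty}\frac{\Pe(\C_n)}{\PRC(n,M_0)}\le1\quad\text{if }R\le\Rc.
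\]
\item[(ii)] Fix $\varepsilon,\alpha\in(0,1)$, and let $M_{\mathrm{RC}}$ be the largest $M'$ with $\PRC(n,M')\le\varepsilon$. For $R=I$ and $M_0=\lfloor(1-\alpha)M_{\mathrm{RC}}\rfloor$, we have $\Pe(\C_n)\le\varepsilon$ for all large $n$.
\end{enumerate}
\end{theorem}

By (i), at admissible rates above $\Rc$ the formulas of \cite{honda17} for uniformly broken ties describe a specific sequence of codes, oscillating factors included. By (ii), expansions of $\log M_{\mathrm{RC}}$ carry over to explicit codes with an arbitrarily small loss in the constant term. See \cite{ppv,moulin} for expansions of this kind.

\section{Admissible Rates for Binary-Input Channels}

For binary inputs the admissible range reaches past the critical rate.

\begin{theorem}\label{binary}
Let $|\X|=2$, and let the channel be neither useless nor noiseless. If $\Rc\le R<I$ and $P$ maximizes $E_0(\rho)$ at the value of $\rho$ belonging to $R$, then $R$ is admissible. For uniform $P$, every rate in the nonempty interval
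\begin{equation}\label{interval}
\frac12\log(1+t)+\frac14\log(1+t^2)<R\le\Rc
\end{equation}
is admissible, where $t=(1-Z)/(1+Z)$ and $Z$ is the Bhattacharyya parameter.
\end{theorem}

The proof is in Appendix \ref{app_binary}. Suppose that $R$ is below capacity and that the optimized random coding and sphere-packing exponents agree at $R$. A pair $(\rho,P)$ optimal for the former is then optimal among all $\rho\ge0$. Hence $R=E_0'(\rho)$, and the theorem applies.

In particular, Theorem \ref{cons}(i) covers every rate between the critical rate and capacity on the binary symmetric, binary erasure and binary-input Gaussian channels. For the first two, random coding has the optimal order in this range \cite{awsym}, so $\C_n$ is within a constant factor of the best code. At crossover probability $0.01$, the critical rate is about $0.559$ bits and the capacity about $0.919$ bits. All rates from $0.503$ bits to capacity are admissible.

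Removing the restriction on the rate altogether would have a strong consequence. On the binary symmetric channel, two codewords at distance $d$ force $\Pe\ge Z^d\e^{-o(n)}/M$. Attaining the random coding exponent below $\Rc$ therefore requires $d\log(1/Z)\ge n(E_0(1)-2R-o(1))$. Taking $Z=\e^{-u}$ and $R=u^2$ for small $u$ would give explicit binary codes of rate $u^2$ and relative distance $1/2-O(u)$. This is stated as an open problem in \cite{dmw}, and we do not solve it.

\section{Code Construction}\label{construction}

Fix rational numbers $\delta>0$ and $\sigma$ with
\begin{equation}\label{par}
\sigma_0+\Delta+6\delta<2R,\qquad\sigma_0+2\delta<\sigma<\sigma_0+3\delta,
\end{equation}
and an integer $c\ge3$, chosen in Appendix \ref{app_moment}. For large $n$ put
\[
\iota=\lfloor\tfrac12\log_2\log n\rfloor,\qquad J=2^\iota-1,\qquad
\ell=\lfloor\sqrt{\log J}\rfloor,\qquad r=\lfloor\sqrt{\log\ell}\rfloor.
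\]
These numbers tend to infinity very slowly, so the construction is of asymptotic interest only. Let $q$ be the least power of $2^\iota$ with $q\ge n^c$, let $\F$ be the field of order $q$, and let $m=\lfloor\sigma^{-1}\log q\rfloor$. Since $J$ divides $q-1$, the group $\F^*$ has a subgroup $G$ of order $J$.

A codeword consists of a \emph{header} of length $r$ and a \emph{body} of length $n-r$. The body is divided into blocks indexed by a set $\Omega\subset\F$, as follows. Choose $m_0\in[m,m+J)$ so that $J$ divides $n-r-m_0$, and give the point $0$ a block of length $m_0$. Write $(n-r-m_0)/J$ as a sum of terms equal to $m$ or $m+1$. For each term take a new coset of $G$ in $\F^*$, and give each of its points a block of that length. Thus $\Omega$ and the block lengths $m_\omega=(1+o(1))m$ are invariant under multiplication by $G$. Let $L=|\Omega|$.

\subsection{Inner Tables}

Let $\chi(s)=(-1)^{\mathrm{Tr}(s)}$ be the canonical additive character of $\F$. For $\varphi:\F^2\to\mathbb R$ write
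\[
\hat\varphi(w,w')=\frac1{q^2}\sum_{s,s'}\varphi(s,s')\chi(ws+w's'),\qquad
\bar\varphi(d)=\frac1q\sum_s\varphi(s,s+d).
\]
Let $i$ denote the number of nonzero entries of $(w,w')$. We call $\varphi$ \emph{$(\beta,\gamma)$-flat} if $|\hat\varphi(w,w')|\le\gamma q^{-i/2}$ always, and $|\hat\varphi(w,w')|\le\beta q^{-i/2}$ when $i\le1$.

\begin{lemma}\label{table}
Let $\zeta=\e^{\delta m/8}$ and $m'=(1+o(1))m$. For large $n$, a table $T:\F\to\X^{m'}$ with the following properties can be found deterministically in polynomial time.
\begin{enumerate}
\item[(a)] For every $w\in\F$ and every type class $\tau\subset\X^{m'}$, of probability $\alpha$ under $P^{m'}$,
\[
\Big|\frac1q\sum_s\big(\one_\tau(T(s))-\alpha\big)\chi(ws)\Big|\le\zeta\sqrt{\alpha/q}.
\]
\item[(b)] Let $\tau$ be a joint type class of pairs. Let $\pi$ be its probability under $P^{m'}\times P^{m'}$, and $\alpha,\alpha'$ the probabilities of its marginal classes. Then $\varphi_\tau(s,s')=\one[s\ne s']\one_\tau(T(s),T(s'))$ is $(\beta_\tau,\gamma_\tau)$-flat, where
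\[
\beta_\tau=\zeta\big(\pi/\sqrt{\alpha}+\pi/\sqrt{\alpha'}+\sqrt{\pi/q}\big),\qquad\gamma_\tau=\zeta\sqrt\pi.
\]
Moreover, $\bar\varphi_\tau(d)\le\pi+\zeta(\sqrt{\pi/q}+1/q)$ for every $d$.
\end{enumerate}
\end{lemma}

This is proved in Appendix \ref{app_table}. We take one table for each block length, and write $T_\omega$ for the table of length $m_\omega$. For $s\in\F^\Omega$ let $Ts=(T_\omega(s_\omega))_{\omega\in\Omega}$.

\subsection{Outer Code and Header}

Define $K$ by $q^{1/2}\le M_0/q^K<q^{3/2}$. Then $q^K=\e^{nR+o(n)}$ and $q^L=\e^{n\sigma+o(n)}$, so $K+2\le L$ for large $n$. The group $G$ acts freely on $(\F^*)^2$ by $g\cdot(f_K,f_{K+1})=(g^Kf_K,g^{K+1}f_{K+1})$. Select $\lceil M_0/(Jq^K)\rceil$ orbits and a representative of each.

The messages are the polynomials $f=\sum_{i\le K+1}f_it^i\in\F[t]$ whose pair $(f_K,f_{K+1})$ lies in a selected orbit. Their number $M$ lies between $M_0$ and $(1+Jq^{-1/2})M_0\le(1+1/n)M_0$. The \emph{label} $j(f)\in G$ is the element that carries the representative to $(f_K,f_{K+1})$. Each label belongs to $M/J$ messages. The body of $f$ is $\bm x_f=(T_\omega(f(\omega)))_{\omega\in\Omega}$.

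\begin{lemma}\label{header}
For large $n$, one can find in polynomial time a map $a:G\to\X^r$ with the following property. If $g$ is uniform on $G$ and $j_1,\dots,j_i$ are distinct labels with $i\le\ell$, then every value of $(a(gj_1),\dots,a(gj_i))$ has probability within a factor $1\pm J^{-1/5}$ of its probability under $P^{ri}$.
\end{lemma}

\begin{proof}
It suffices to treat $i=\ell$. Draw the entries of $a$ independently from $P^r$. The frequency of a given value has the correct mean, and one entry changes it by at most $\ell/J$. By the bounded differences inequality, a deviation above $J^{-1/4}$ has probability at most $2\exp(-2\sqrt J/\ell^2)$. There are at most $J^\ell|\X|^{r\ell}$ conditions, so some $a$ satisfies them all. Since $p_*^{r\ell}=J^{-o(1)}$, its relative errors are $o(J^{-1/5})$. An exhaustive search examines $|\X|^{rJ}=n^{o(1)}$ maps.
\end{proof}

The code $\C_n$ maps $f$ to $(a(j(f)),\bm x_f)$. All tables have polynomial size, and encoding consists of polynomial evaluation and table lookup.

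\begin{lemma}\label{sym}
For every $g\in G$, the code $\C_n^g:f\mapsto(a(gj(f)),\bm x_f)$ has the same error probability as $\C_n$.
\end{lemma}

\begin{proof}
The map $f\mapsto f^g$, where $f^g(t)=f(gt)$, permutes the messages, and $j(f^g)=gj(f)$. Since $T_{g\omega}=T_\omega$, block $\omega$ of $\bm x_{f^g}$ equals block $g\omega$ of $\bm x_f$. So the two codes differ only by a renaming of messages and a permutation of coordinates.
\end{proof}

\section{Proof Outline of Theorem \ref{main}}\label{outline}

Given an output $\bm y$, assign to a word $\bm w\in\X^n$ the score $\xi=\log(v(\bm w,\bm y)/M)$. Let $N(\bm y,z)$ count the codewords with score at least $z$, and define the measure
\[
\mu(\rd\bm y,\rd z)=Q^n(\rd\bm y)\,(1+\rho)\e^{(1+\rho)z}\rd z.
\]
The error probability is $1/M$ times the integral of the sum of all likelihoods except the largest. By \eqref{tilt}, every code of size $M$, with scores $\xi_f$, therefore satisfies
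\begin{equation}\label{layer}
\Pe=U_n\E_Q\Big[\sum_f\e^{(1+\rho)\xi_f}-\max_f\e^{(1+\rho)\xi_f}\Big]
=U_n\int(N-1)^+\rd\mu .
\end{equation}
For a random code, $N$ is binomial with some mean $\lambda_0(\bm y,z)$. Where this mean is small, the integrand is controlled by pairs of codewords. Elsewhere we write $(N-1)^+=N-1+\one[N=0]$. Appendix~\ref{app_moment} shows that single bodies have the statistics of random words, and that pairs of bodies obey the corresponding upper bound. Admissibility is the condition that makes the Fourier remainder in this count exponentially small.

It remains to show that $\one[N=0]$ behaves like $\e^{-\lambda_0}$ where $\lambda_0$ is of order one. By Lemma \ref{sym} we may take $g$ at random. For most $(\bm y,z)$, at most $\ell$ bodies can reach the level $z$ with the help of a header, and they have distinct labels. Their headers are almost independent by Lemma \ref{header}. Since $r\to\infty$, their individual chances of reaching $z$ are small. The sum of these chances concentrates by a second moment bound, and the Poisson law follows.

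\appendices

\section{Construction of the Inner Tables}\label{app_table}

We prove Lemma \ref{table} by the method of conditional expectations \cite{as}. Replace $P$ by a rational distribution with $O(\log n)$ digits and relative error at most $q^{-2}$. This changes type probabilities by a factor $1+O(mq^{-2})$, so it suffices to prove the lemma for the new distribution with $\zeta/2$ in place of $\zeta$. Put $\zeta_0=\lfloor\zeta/30\rfloor$, and draw the entries of $T$ independently from $P^{m'}$.

Call a type class rare if $q\alpha<1/\zeta_0$, and a joint class rare if $q^2\pi<1/\zeta_0$. Let $\Gamma$ count the entries in rare classes, together with the pairs $s\ne s'$ whose entries lie in rare joint classes. There are $m^{O(1)}$ classes, so $\E\Gamma=o(1)$. For a joint class $\tau$ with marginal classes $\tau_1,\tau_2$, write
\begin{equation}\label{hoef}
\one_\tau(\bm x,\bm x')=\pi+\frac\pi\alpha(\one_{\tau_1}(\bm x)-\alpha)+\frac\pi{\alpha'}(\one_{\tau_2}(\bm x')-\alpha')+\psi_\tau(\bm x,\bm x').
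\end{equation}
Here $\psi_\tau$ is $\one_\tau$ centered in each of its two arguments. Consider the variables
\begin{align*}
Z_1&=(q\alpha)^{-1/2}\sum_s(\one_\tau(T(s))-\alpha)\chi(ws),\\
Z_2&=(q^2\pi)^{-1/2}\sum_{s\ne s'}\psi_\tau(T(s),T(s'))\chi(ws+w's'),\\
Z_3&=(1+q\pi)^{-1/2}\sum_s\big(\one_\tau(T(s),T(s+d))-\pi\big),\qquad d\ne0.
\end{align*}
We include $Z_1$ only if $\tau$ is not rare, and $Z_2$ only if none of $\tau,\tau_1,\tau_2$ is rare. We claim that each variable has $L^{2h}$ norm $O(\sqrt{\zeta_0})$ for any fixed integer $h$.

By Rosenthal's inequality, a sum of independent centered variables bounded by $2$ has $L^{2h}$ norm $O(\sqrt{1+\text{variance}})$. This covers $Z_1$. It also covers $Z_3$, after grouping terms into the disjoint pairs $\{s,s+d\}$.

For $Z_2$ we use the standard decoupling and symmetrization argument \cite{dg}. The sum over $s\ne s'$ is four times the average, over subsets $S\subset\F$, of the sum over $s\in S$, $s'\notin S$. Fix $S$ and symmetrize in each of the two groups of entries. At the cost of a factor $4$ in norm, $\psi_\tau$ is replaced by $\epsilon_s\epsilon_{s'}\one_\tau$ with independent signs $\epsilon_s$. By Bonami's inequality, a quadratic form in signs has $L^{2h}$ norm at most $2h$ times its $L^2$ norm. Hence
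\[
\|Z_2\|_{2h}\le32h\,(q^2\pi)^{-1/2}\|N_\tau\|_h^{1/2},\qquad N_\tau=\sum_{s,s'}\varphi_\tau(s,s').
\]
Expand $N_\tau^h$ one pair at a time. Each new pair has two, one or no new indices, so
\[
\|N_\tau\|_h\le q^2\pi+2hq\pi/\alpha+2hq\pi/\alpha'+4h^2=O(\zeta_0q^2\pi).
\]
This proves the claim.

Choose a constant $h$ with $\zeta_0^h\ge q^3$ for large $n$. There are at most $q^2m^{O(1)}$ variables $Z$, so the potential $\Gamma+\sum_Z(Z/\zeta_0)^{2h}$ has mean less than $1$. It expands into polynomially many rational terms. Each term depends on at most $4h$ entries, and each entry has $|\X|^{m'}=n^{O(1)}$ possible values. Conditional means of the potential are thus computable in polynomial time. Fixing the entries one at a time without increasing the conditional mean gives a table with $\Gamma=0$ and all $|Z|\le\zeta_0$.

For this table, (a) holds with $\zeta_0$ in place of $\zeta$. For a rare class this follows from $\Gamma=0$ and $\alpha\le\sqrt{\alpha/q}$. The bound on $\bar\varphi_\tau$ follows from the bound on $Z_3$ and from $\bar\varphi_\tau(0)=0$. If $\tau$ or one of its marginals is rare, then $\varphi_\tau=0$. Otherwise, summing \eqref{hoef} over $s\ne s'$ gives
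\[
|\hat\varphi_\tau(w,w')|\le\pi\one[w=w'=0]+\frac{\zeta_0\pi}{\sqrt{\alpha q}}\one[w'=0]+\frac{\zeta_0\pi}{\sqrt{\alpha'q}}\one[w=0]+\frac{4\zeta_0\sqrt\pi}q .
\]
The last term accounts for $Z_2$ and for the missing diagonal in the first three terms of \eqref{hoef}. Since $\pi\le\alpha\land\alpha'$, flatness follows.\hfill$\blacksquare$

\section{First and Second Moments of the Concatenated Code}\label{app_moment}

Let $\RS\subset\F^\Omega$ consist of the evaluations of polynomials of degree less than $K$. In this appendix $\cS$ and $\cS'$ are cosets of $\RS$, possibly equal, consisting of evaluations of polynomials of degree at most $K+1$. Our message set is a union of such cosets, and the label is constant on each.

\begin{lemma}\label{fourier}
Let $A\subset\Omega$ and $K'=(K-|A|)^+$. For $\omega\notin A$ let $\varphi_\omega\ge0$ be $(\beta_\omega,\gamma_\omega)$-flat. Then, with all products over $\omega\notin A$,
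\[
\sum_{\substack{s\in\cS,\ s'\in\cS'\\ s_A=s'_A}}\prod\varphi_\omega(s_\omega,s'_\omega)
\le q^{K+K'}\prod\max_d\bar\varphi_\omega(d)+4^Lq^{L-|A|}\prod\gamma_\omega+2^{L+1}q^{K'+L/2}\prod\beta_\omega .
\]
\end{lemma}

\begin{proof}
Assume that the sum is nonempty and write $s'=s+d$. Then $s$ ranges over $\cS$, and $d$ ranges independently over a coset of $\RS_A=\{s\in\RS:s_A=0\}$, which has dimension $K'$. Expand each $\varphi_\omega$ in characters. A frequency $(w,w')$, supported outside $A$, survives only if $w+w'\in\RS^\perp$ and $w'\in\RS_A^\perp$. It then also satisfies $w\in\RS_A^\perp$, and it contributes $\pm q^{K+K'}\prod\hat\varphi_\omega(w_\omega,w'_\omega)$. The frequencies with $w+w'=0$ add up to $q^K\sum_d\prod\bar\varphi_\omega(d_\omega)$, which is at most the first term.

Any $K$ coordinates of $\RS$ are linearly independent. Hence a nonzero word of $\RS^\perp$ has weight greater than $K$, and a coset of $\RS^\perp$ has at most $q^{(|S|-K)^+}$ words supported in a set $S$. Outside $A$, the same holds for $\RS_A^\perp$ with $K'$. In particular, frequencies with $w+w'\ne0$ occur only if $L-|A|>K$. Group them by the supports $S,S'$ of $w,w'$.

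Suppose both supports are nonempty, and by symmetry let $|S|\ge|S'|$. There are at most $q^{|S'|-K'}$ choices of $w'$, and then at most $q^{(|S|-K)^+}$ choices of $w$. Their total contribution is at most
\[
q^{K+|S'|+(|S|-K)^+-(|S|+|S'|)/2}\prod\gamma_\omega\le q^{K\lor|S|}\prod\gamma_\omega\le q^{L-|A|}\prod\gamma_\omega .
\]
If $S'$ is empty, there are at most $q^{|S|-K}$ choices of $w$, contributing at most $q^{K'+|S|/2}\prod\beta_\omega$. The case of empty $S$ is symmetric. Summing over the supports completes the proof.
\end{proof}

Put $b=\sigma_0+\delta$ and $D=\Delta+\delta$. From \eqref{par} and $\sigma_0\ge R$,
\begin{equation}\label{slack}
b+\delta<\sigma,\qquad D+\delta<\sigma,\qquad\sigma+D+2\delta<2R.
\end{equation}
For words $\bm x,\bm x'$ on block $\omega$, let $\tilde v=v\land\e^{bm_\omega}$ and define the weights
\[
k_\omega(\bm x)=\E_Q\Big[v(\bm x,\bm Y)\Big(\frac{v(\bm x,\bm Y)}{\tilde v(\bm x,\bm Y)}\Big)^{\rho}\Big],\qquad
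k_\omega(\bm x,\bm x')=\E_Q\Big[v(\bm x,\bm Y)v(\bm x',\bm Y)\Big(\frac{\tilde v(\bm x,\bm Y)}{v(\bm x,\bm Y)}\Big)^{1-\rho}\Big],
\]
with $0/0=1$. By \eqref{tilt}, $\kappa(\bm x)\le k_\omega(\bm x)\le\kappa(\bm x)+\eta_\omega(\bm x)$, where
\[
\eta_\omega(\bm x)=\e^{-\rho\delta m_\omega}\,W\big(v(\bm x,\bm Y)>\e^{bm_\omega}\,\big|\,\bm x\big)\le1
\]
is the part of $k_\omega(\bm x)$ coming from $\tilde v<v$. We have $\E\eta_\omega(\bm X)\le\e^{-c_1m}$ for a constant $c_1>0$. This is clear for $\rho>0$. For $\rho=0$ it is the Chernoff bound, because $\log v$ is bounded above and has mean $I<b$. We fix $c$ so large that
\[
\vartheta:=\e^{-\delta m/4}+\e^{-c_1m}=O(n^{-5}).
\]
For large $n$ the single weights satisfy $\E k_\omega\le1+\vartheta$ and $\|k_\omega\|_2\le\e^{\Delta_1m_\omega/2}+1\le\e^{Dm_\omega/2}$.

The pair weights are at most $\kappa(\bm x,\bm x')$. H\"older's inequality and \eqref{tilt} also bound them by $\e^{((1-\rho)b+E_0(\rho))m_\omega}\le\e^{bm_\omega}$. Writing $\E_1,\E_2$ for averages over one argument, we obtain
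\begin{equation}\label{weights}
\E k_\omega\le1,\qquad\|k_\omega\|_\infty\le\e^{bm_\omega},\qquad
\|k_\omega\|_2\le\e^{(D\land(b/2))m_\omega},\qquad\|\E_ik_\omega\|_2\le\e^{Dm_\omega/2}.
\end{equation}

A function of bodies is \emph{block-symmetric} if it is invariant under permutations of coordinates within each block, applied to all its arguments at once.

\begin{proposition}\label{transfer}
Uniformly over cosets $\cS,\cS'$ and block-symmetric functions $F$ of one or two bodies with $0\le F\le\prod_\omega k_\omega$,
\begin{align}
q^{-K}\sum_{s\in\cS}F(Ts)&=\E F(\bm X)+O(n^{-4}),\label{single}\\
q^{-2K}\sum_{s\in\cS,\ s'\in\cS',\ s\ne s'}F(Ts,Ts')&\le\E F(\bm X,\bm X')+O(n^{-4}).\label{pair}
\end{align}
\end{proposition}

\begin{proof}
The function $F$ depends only on the list $(\tau_\omega)$ of types, or joint types, of the blocks. Each block has $m^{O(1)}$ types, and $L=o(n)$.

We first prove \eqref{pair}. Split the sum according to the exact set $A$ on which $s$ and $s'$ agree. Then $|A|\le K+1$. If $A\ne\emptyset$, replace $F$ by its upper bound $\prod_{\omega\in A}\e^{bm_\omega}\prod_{\omega\notin A}k_\omega$. In either case apply Lemma \ref{fourier} to $(\varphi_{\tau_\omega})_{\omega\notin A}$ and sum over the lists of joint types.

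Consider the first term of that lemma. By \eqref{slack} and \eqref{weights}, for large $n$,
\[
\sum_\tau k_\omega(\tau)\,\zeta\big(\sqrt{\pi/q}+1/q\big)\le\zeta m^{O(1)}\sqrt{\e^{bm_\omega}/q}\le\vartheta .
\]
After division by $q^{2K}$, the set $A=\emptyset$ thus contributes at most $\E F+(1+\vartheta)^L-1$. For $A\ne\emptyset$ we use $q^{K'}\le q^K(2/q)^{|A|}$, which holds because $2^{K+1}\ge q$, and $2\e^{bm_\omega}/q\le\vartheta$. These sets contribute at most
\[
\sum_{A\ne\emptyset}\vartheta^{|A|}(1+\vartheta)^{L-|A|}\le(1+2\vartheta)^L-1=O(n^{-4}).
\]

For the other two terms, note that
\[
k_\omega(\tau)\sqrt\pi\le\|k_\omega\|_2\le\sqrt q,\qquad
k_\omega(\tau)\frac\pi{\sqrt\alpha}\le\|\E_2k_\omega\|_2,\qquad
k_\omega(\tau)\frac\pi{\sqrt{\alpha'}}\le\|\E_1k_\omega\|_2.
\]
Hence $\sum_\tau k_\omega(\tau)\gamma_\tau\le\e^{(D+\delta)m_\omega}$ and $\sum_\tau k_\omega(\tau)\beta_\tau\le\e^{(D+\delta)m_\omega/2}$. Each block in $A$ supplies a factor $\e^{bm_\omega}\le q$. Summed over all $A$, these terms contribute at most
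\[
\e^{o(n)}\big(q^{L-2K}\e^{(D+\delta)n}+q^{L/2-K}\e^{(D+\delta)n/2}\big)\le\e^{-\delta n/2+o(n)},
\]
by the last inequality of \eqref{slack}. This proves \eqref{pair}.

For \eqref{single}, expand each $\one_{\tau_\omega}(T_\omega(s))$ in characters. By Lemma \ref{table}(a), its coefficient at $0$ is within $\zeta\sqrt{\alpha/q}$ of $\alpha$. Also
\[
\sum_\tau k_\omega(\tau)\zeta\sqrt{\alpha/q}\le\zeta m^{O(1)}\sqrt{\e^{Dm_\omega}/q}\le\vartheta.
\]
So the zero frequency gives $\E F+O(n^{-4})$. The coefficient at $w$ is at most $2\zeta\sqrt\alpha\,q^{-\one[w\ne0]/2}$ in absolute value, and at most $q^{|S|-K}$ words of $\RS^\perp$ have a given nonempty support $S$. The other frequencies therefore contribute at most $2^Lq^{L/2-K}\e^{(D+\delta)n/2}$, which is exponentially small.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app_main}

Write $\bm y=(\bm y_0,\bm y_1)$ for the outputs of the header and the body. For a header $\bm a$ and a body $\bm x$, let $\xi$ be the score of $(\bm a,\bm x)$. Let $\tilde\xi\le\xi$ be the score obtained by replacing $v$ by $\tilde v$ on every block of the body. Call the word \emph{regular} for $\bm y$ if $\tilde\xi\ge\xi\land0$. Define the following functions of $(\bm y,z)$:
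\[
H(\bm a,\bm x)=\one[\xi\ge z,\ \text{regular}],\qquad u(\bm x)=\E H(\bm A,\bm x),\qquad
\lambda=M\E u(\bm X),\qquad\lambda_2=M\E[u(\bm X)^2].
\]

\begin{lemma}\label{majorant}
There is a function $\bl(\bm y,z)$, symmetric in the coordinates of $\bm y_1$, such that for large $n$
\[
\e^{-z}/n\le\bl\le\e^{-z},\qquad\lambda\le\bl,\qquad
\lambda_2\le\big(\E\sqrt{v(\bm A,\bm y_0)}\big)^2\,\bl .
\]
Uniformly in $s>0$ and $\bm y_0$, it satisfies
\begin{equation}\label{weak}
\mu(\bl>s\mid\bm y_0)=O(B_ns^{-1-\rho}),
\end{equation}
where conditioning means that only $\bm y_1$ and $z$ are integrated.
\end{lemma}

\begin{proof}
Suppose the channel is nonsingular. Under $V(\cdot|y)$, the variable $\log v$ has uniformly bounded third absolute moment, and its variance has positive mean under $Q$. Call $\bm y_1$ typical if the sum of these variances is at least half its mean. By Hoeffding's inequality, atypical outputs have exponentially small $Q$-probability.

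Put $\xi_1=\log(v(\bm X,\bm y_1)/M)$. For typical $\bm y_1$, the Berry--Esseen theorem shows that $\xi_1$ lies in any unit interval with $V(\cdot|\bm y_1)$-probability $O(n^{-1/2})$. Therefore
\begin{equation}\label{change}
M\Pr[\xi_1\ge z]=\E_{V(\cdot|\bm y_1)}[\e^{-\xi_1};\,\xi_1\ge z]\le\beta(\bm y_1)\e^{-z},
\end{equation}
where $\beta=C/\sqrt n$ for typical outputs, with a constant $C$, and $\beta=1$ otherwise. Take $\bl=\beta\e^{-z}$. Applying \eqref{change} at the level $z-\log v(\bm A,\bm y_0)$ and averaging gives $\lambda\le\bl$. With two independent headers we get
\[
\lambda_2\le\bl\,\E[v(\bm A,\bm y_0)\land v(\bm A',\bm y_0)],
\]
and the minimum is at most the geometric mean. The left side of \eqref{weak} equals $s^{-1-\rho}\E_Q[\beta^{1+\rho}]$, which has the stated order.

For a singular channel let $\xi^*=\log(v(\bm y)/M)$, and take
\[
\bl=\big(\e^{-\xi^*}\one[z\le\xi^*]\big)\lor(\e^{-z}/n).
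\]
The first entry equals $\lambda_0\ge\lambda$. Also $u\le1/v(\bm y_0)=(\E\sqrt{v(\bm A,\bm y_0)})^2$, which bounds $\lambda_2$. Under $Q$ the variable $\log v(Y)$ is bounded and nonconstant. By Berry--Esseen, the left side of \eqref{weak} is at most
\[
\E_Q[\e^{(1+\rho)\xi^*};\ \e^{\xi^*}<1/s\mid\bm y_0]+(ns)^{-1-\rho}=O(n^{-1/2}s^{-1-\rho}).\qedhere
\]
\end{proof}

\begin{lemma}\label{dominate}
Fix $\epsilon\in(0,1]$ and headers $\bm a,\bm a'$. The following functions of bodies are block-symmetric and obey the stated bounds:
\begin{align*}
M\E_Q[\e^{(1+\rho)\xi};\ \text{not regular}]&\le\kappa(\bm a)\prod k_\omega(\bm x_\omega),\\
M\int_{\bl\ge\epsilon}H(\bm a,\bm x)\,\rd\mu&\le\epsilon^{-1}\kappa(\bm a)\prod k_\omega(\bm x_\omega),\\
M^2\int_{\bl\le1/\epsilon}H(\bm a,\bm x)H(\bm a',\bm x')\,\rd\mu&\le(n/\epsilon)\kappa(\bm a,\bm a')\prod k_\omega(\bm x_\omega,\bm x'_\omega).
\end{align*}
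The first function has mean $O(n^{-2})$ at a random body.
\end{lemma}

\begin{proof}
Block symmetry follows from the symmetry of $Q^n$ and $\bl$. A word that is not regular has $\tilde\xi<0$, so $\e^{(1+\rho)\xi}\le\e^\xi\e^{\rho(\xi-\tilde\xi)}$. This gives the first bound. Such a word also has a block with $\tilde v<v$. A union bound over blocks shows that the mean is at most $\kappa(\bm a)L\vartheta(1+\vartheta)^L$, and $\kappa(\bm a)\le p_*^{-r}=n^{o(1)}$.

If $\bl\ge\epsilon$, then $\e^z\le1/\epsilon$. The integral over $z$ in the second line is thus at most $\e^\xi\epsilon^{-\rho}$, which gives the second bound.

If $\bl\le1/\epsilon$, then $\e^z\ge\epsilon/n$, and $H(\bm a,\bm x)=1$ implies $\e^{\tilde\xi}\ge\epsilon/n$. Let $\xi'$ be the score of $(\bm a',\bm x')$. When the integral over $z$ in the third line is nonzero, it is at most
\[
\e^{(1+\rho)(\xi\land\xi')}\le\e^{\rho\xi+\xi'}\le(n/\epsilon)\,\e^{\xi+\xi'}\e^{(1-\rho)(\tilde\xi-\xi)}.
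\]
Taking $M^2\E_Q$ gives the third bound.
\end{proof}

The factors in front of the products are at most $n^{1+o(1)}$. Thus Proposition \ref{transfer} applies, with error $O(n^{-2})=o(B_n)$, to these functions and their averages over headers. It also applies to any nonnegative block-symmetric function bounded by a constant multiple of one of them. We use it on each coset or pair of cosets, where the headers are constant, and then average.

\begin{proof}[Proof of Theorem \ref{main}]
The claims about size and running time were shown in Sect.~\ref{construction}. Let $g$ be uniform on $G$ and put $N^\circ=\sum_fH(a(gj(f)),\bm x_f)$. By the first function of Lemma \ref{dominate}, the code $\C_n^g$ has $\int(N-N^\circ)\rd\mu=O(n^{-2})$. Fix $\epsilon\in(0,1]$ and let $\cM=\{\epsilon\le\bl\le1/\epsilon\}$. Lemma \ref{sym} and \eqref{layer} give
\[
\Pe(\C_n)/U_n=\cI_1+\cI_2+\cI_3+\cI_4+O(n^{-2}),
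\]
where
\begin{align*}
\cI_1&=\int_{\bl\ge\epsilon}(\E N^\circ-1)\,\rd\mu,&
\cI_2&=\int_{\cM}\Pr[N^\circ=0]\,\rd\mu,\\
\cI_3&=\int_{\bl>1/\epsilon}\Pr[N^\circ=0]\,\rd\mu,&
\cI_4&=\int_{\bl<\epsilon}\E(N^\circ-1)^+\rd\mu.
\end{align*}
The same decomposition holds for $\PRC(n,M)/U_n$, with $N^\circ$ binomial with parameters $M$ and $\lambda/M$. We compare the two term by term. Put
\[
\hat\lambda=\frac MJ\sum_{j\in G}\E H(a(j),\bm X).
\]
Lemma \ref{header} gives $|\hat\lambda-\lambda|\le J^{-1/5}\lambda$. In Steps 1--3 we assume $\rho<1$.

\emph{Step 1: the terms $\cI_3$ and $\cI_4$.} By \eqref{weak}, $\cI_3=O(\epsilon B_n)$. Since $(N^\circ-1)^+\le\binom{N^\circ}2$, the pair bound \eqref{pair} gives
\begin{equation}\label{i4}
\cI_4\le\frac12\int_{\bl<\epsilon}\hat\lambda^2\rd\mu+O(n^{-2}).
\end{equation}
By \eqref{weak} the integral is $O(\epsilon^{1-\rho}B_n)$. The constants multiplying $\epsilon B_n$ and $\epsilon^{1-\rho}B_n$ do not depend on $\epsilon$. Both estimates also hold for the random code.

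\emph{Step 2: the term $\cI_1$.} By \eqref{single}, its two values differ by $\int_{\bl\ge\epsilon}(\hat\lambda-\lambda)\rd\mu+O(n^{-2})$. If $\rho>0$, then \eqref{weak} gives $\int_{\bl\ge\epsilon}\lambda\,\rd\mu=O(B_n)$, so the difference is $o(B_n)$.

For $\rho=0$, let $\Phi(\bm a)=M\int_{\bl\ge\epsilon}\E H(\bm a,\bm X)\rd\mu$. Dropping the regularity condition changes it by $O(n^{-2})$. By \eqref{tilt}, what remains is the probability that $\bl(\bm Y,\xi-\mathsf E)\ge\epsilon$ when $(\bm a,\bm X)$ is sent over the channel. Here $\mathsf E$ is an independent standard exponential variable. Apart from exponentially rare atypical outputs, this event says that $\xi$ is at most a threshold depending only on $\mathsf E$, $n$ and $\epsilon$.

The header contributes to $\xi$ a term with absolute mean $O(r)$. The body contributes an independent sum of $n-r$ nonconstant i.i.d.\ terms with finite third moment. By Berry--Esseen, $\Phi(\bm a)-\Phi(\bm a')=O(r/\sqrt n)$ for all headers. Hence the difference is $O(J^{-1/5}r/\sqrt n)+O(n^{-2})=o(B_n)$ in this case too.

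\emph{Step 3: the term $\cI_2$.} Since $v$ is not identically one, $\varrho=\E_Q[(\E_X\sqrt{v(X,Y)})^2]<1$. Lemma \ref{majorant} gives
\[
\mu(\cM)=O(B_n),\qquad\int_{\cM}\lambda_2\,\rd\mu=O(\varrho^rB_n)=o(B_n).
\]
Write $u_f=u(\bm x_f)$ and $S=\sum_fu_f$, and expand
\[
(S-\lambda)^2=\sum_{f\ne f'}u_fu_{f'}+\sum_fu_f^2-2\lambda S+\lambda^2.
\]
Integrate over $\cM$, using \eqref{pair} for the first sum and \eqref{single} for the next two terms. This shows that $\int_{\cM}\sum_fu_f^2\,\rd\mu$ and $\int_{\cM}(S-\lambda)^2\rd\mu$ are both at most $\int_{\cM}\lambda_2\,\rd\mu+O(n^{-2})$. By Cauchy--Schwarz,
\begin{equation}\label{poisson}
\int_{\cM}\Big|\prod_f(1-u_f)-\e^{-\lambda}\Big|\rd\mu\le\int_{\cM}\Big(\sum_fu_f^2+|S-\lambda|\Big)\rd\mu=o(B_n).
\end{equation}

Only messages in the list $\mathcal L=\{f:u_f>0\}$ can contribute to $N^\circ$. This list does not depend on $g$, and each member has $u_f\ge p_*^r$. The part of $\cM$ where $|\mathcal L|>\ell$ therefore has measure at most
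\[
\frac{p_*^{-r}}{\ell}\int_{\cM}S\,\rd\mu=o(B_n).
\]
A fraction $1/J$ of the pairs of cosets have equal labels. By \eqref{pair}, the part of $\cM$ where two members of $\mathcal L$ share a label has measure at most
\[
p_*^{-2r}\int_{\cM}\sum_{f\ne f',\ j(f)=j(f')}u_fu_{f'}\,\rd\mu=O(p_*^{-2r}B_n/J)=o(B_n).
\]
On the rest of $\cM$, Lemma \ref{header} gives $\Pr[N^\circ=0]=(1+O(J^{-1/5}))\prod_f(1-u_f)$. With \eqref{poisson} we obtain
\[
\cI_2=\int_{\cM}\e^{-\lambda}\rd\mu+o(B_n).
\]
The binomial count satisfies the same relation.

Steps 1--3 give $\limsup_n|\Pe(\C_n)-\PRC(n,M)|/(B_nU_n)=O(\epsilon^{1-\rho})$. Letting $\epsilon\to0$ proves \eqref{above}.

\emph{Step 4: the case $\rho=1$.} Take $\epsilon=1$. By \eqref{single} and \eqref{weak},
\[
\cI_1+\cI_2+\cI_3\le\int_{\bl\ge1}\E N^\circ\,\rd\mu=O(B_n).
\]
The bound \eqref{i4} still holds. For the random code, the inequality $(N^\circ-1)^+\ge\binom{N^\circ}2-\binom{N^\circ}3$ gives
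\[
\frac{\PRC(n,M)}{U_n}\ge\frac{M-1}{2M}\int_{\bl<1}\lambda^2\rd\mu-\frac16\int_{\bl<1}\bl^3\rd\mu .
\]
The last integral is $O(B_n)$ by \eqref{weak}. This proves \eqref{below}.
\end{proof}

\section{Proof of Theorem \ref{cons}}\label{app_cons}

We need lower bounds of the right order for the random code. At fixed rate these follow from \cite{honda17} under its moment conditions. We give a direct argument that needs no such conditions. Recall that $\lambda_0=M\Pr[\xi\ge z]$ for a random word of length $n$, and put $\Xi=nE_0'(\rho)-\log M$.

\begin{lemma}\label{lower}
If $\Xi=O(\sqrt n)$, then $\mu(\lambda_0\ge1)=\Omega(B_n)$. If $\rho=1$ and $\Xi\ge-O(1)$, then $\int_{\lambda_0\le1}\lambda_0^2\,\rd\mu=\Omega(\sqrt nB_n)$.
\end{lemma}

\begin{proof}
Let the channel be nonsingular. With $Q^n$-probability at least $1/2$, the score has, under $V(\cdot|\bm y)$, mean $\Xi+O(\sqrt n)$ and variance of order $n$. Consider such outputs and any range $|z-\Xi|=O(\sqrt n)$. For a large constant $h$, Berry--Esseen gives $V(z\le\xi\le z+h\mid\bm y)\ge n^{-1/2}$. The change of measure in \eqref{change} then yields $\lambda_0\ge\e^{-z-h}/\sqrt n$.

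In the first case it follows that $\lambda_0\ge1$ at $z=-h-\frac12\log n$, and hence at all smaller $z$. This set has measure $\Omega(B_n)$. In the second case integrate over $z\in[\Xi^+,\Xi^++\sqrt n]$, where $\lambda_0\le\e^{-z}\le1$. The result is $\Omega(n^{-1/2})$.

For a singular channel, the two quantities equal $\E_Q[\e^{(1+\rho)\xi^*};\xi^*\le0]$ and $Q^n(\xi^*\ge0)$. The variable $\xi^*$ has mean $\Xi$ and is a shifted sum of bounded nonconstant i.i.d.\ terms. By Berry--Esseen they are $\Omega(n^{-1/2})$ and $\Omega(1)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
(i) A binomial count with $M\ge2$ trials and mean $\lambda_0$ has $\Pr[N\ge2]=\Omega(1\land\lambda_0^2)$. By \eqref{layer} and Lemma \ref{lower}, $\PRC(n,M)$ is $\Omega(B_nU_n)$ above $\Rc$ and $\Omega(\sqrt nB_nU_n)$ otherwise. So the remainders in Theorem \ref{main} are $o(\PRC(n,M))$.

To replace $M$ by $M_0$, break ties by independent uniform marks. Then $\PRC(n,M)=\E[1-(1-\mathsf p)^{M-1}]$, where $\mathsf p$ is the conditional probability that one competitor beats the sent word. This is increasing and concave in $M-1$ and vanishes at $M=1$. Hence
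\[
1\le\frac{\PRC(n,M)}{\PRC(n,M_0)}\le\frac{M-1}{M_0-1}\to1.
\]

(ii) Let $M'=M_{\mathrm{RC}}$. The usual information-density bounds and the central limit theorem give $\log M'=nI+O(\sqrt n)$ \cite{ppv}. Take $\rho=0$, and keep $\mu$ and $\lambda_0$ normalized by $M$. Writing the probability of correct decoding as in \eqref{layer} gives
\[
\PRC(n,M')-\PRC(n,M)=\int\Big[1-\Big(1-\frac{\lambda_0}M\Big)^M-\frac M{M'}\Big(1-\Big(1-\frac{\lambda_0}M\Big)^{M'}\Big)\Big]\rd\mu .
\]
The integrand vanishes at $\lambda_0=0$ and increases with $\lambda_0$. Since $M/M'\to1-\alpha$, it has a positive limit at $\lambda_0=1$. Lemma \ref{lower} gives $\PRC(n,M)\le\varepsilon-\Omega(n^{-1/2})$. The remainder in \eqref{above} is $o(n^{-1/2})$, which proves the claim.
\end{proof}

\section{Proof of Theorem \ref{binary}}\label{app_binary}

Here $0<\rho\le1$, $R=E_0'(\rho)$ and $\kappa(x)=1$, so $\Delta_1=0$. Name the inputs so that $p=P(1)\le1/2$. Write $\bar p=1-p$, $\theta=1-\rho$ and $\epsilon=1/2-p$. Let $u=V(1|Y)$ with $Y\sim Q$, and $\bar u=1-u$. Then $u$ is nonconstant, and
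\[
\E u=p,\qquad R=\E\,d(u\|p),\qquad\E(u/p)^{1+\rho}=\E(\bar u/\bar p)^{1+\rho}=\e^{E_0(\rho)},
\]
where $d$ is the binary divergence. Put $t=\mathrm{Var}(u)/(p\bar p)\in(0,1]$. As an operator on $L^2(P)$, the kernel $\kappa(x,x')$ has eigenvalues $1$ and $t$. Thus $\Delta_2=\frac12\log(1+t^2)$, and it suffices to prove $\sigma_0+\Delta_2<2R$.

\emph{Step 1: the optimal input is nearly uniform.} We claim that $p\ge(1+\rho)^{-1/\rho}$. The limit $\rho\to0$ is the bound of Majani and Rumsey \cite{mr}. Suppose the claim fails, so that $p<1/2$, and let
\[
h(u)=(u/p)^{1+\rho}-(\bar u/\bar p)^{1+\rho}-(1+\rho)(u-p)/(p\bar p).
\]
Then $\E h(u)=0$, $h(p)=h'(p)=0$, $h''(p)>0$ and $h(1)>0$. Since $h''$ is nonincreasing, $h$ is positive on $[0,1]\setminus\{p\}$. This contradicts the fact that $u$ is nonconstant.

Write $(1+\rho)^{-1/\rho}=\e^{-k(\rho)}$ with $k(\rho)=\int_0^1(1+\rho s)^{-1}\rd s$. Cauchy--Schwarz gives $(k')^2\le k''$, so $\e^{-k}$ is concave. Its values at $0$ and $1$ are $1/\e$ and $1/2$. Hence $\epsilon\le(1/2-1/\e)\theta$, and $6\epsilon^2\le\theta^2/8$.

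\emph{Step 2: a lower bound on $R$.} The second derivative of $d(u\|p)$ is $1/(u\bar u)\ge4+16(u-1/2)^2$. Integrating twice, with $w=u-p$,
\[
d(u\|p)\ge2w^2+\tfrac43w^2(w^2-4\epsilon w+6\epsilon^2)\ge2w^2(1-\tfrac43\epsilon^2)+\tfrac23w^4 .
\]
Since $\E w^2=t(1-4\epsilon^2)/4$, Jensen's inequality gives
\[
2R\ge t+t^2/12-6\epsilon^2t\ge S_0:=t+t^2/12-\theta^2t/8 .
\]

\emph{Step 3: an upper bound on $\sigma_0$.} Let $\phi(u)=(u^{1+\rho}p^{-\rho}+\bar u^{1+\rho}\bar p^{-\rho}-1)/\rho$. Then $\e^{E_0(\rho)}=1+\rho\E\phi(u)$ and $\phi(p)=\phi'(p)=0$. From $x^\rho\le\theta+\rho x$,
\[
\phi''(u)=\frac{1+\rho}{u\bar u}\big[\bar u(u/p)^\rho+u(\bar u/\bar p)^\rho\big]\le(1+\rho)\Big(\frac\theta{u\bar u}+\frac\rho{p\bar p}\Big).
\]
With $A=2/(1+\rho)$, this gives $\E\phi(u)\le(2\theta R+\rho t)/A$. Therefore
\[
\sigma_0\le\psi(2\theta R+\rho t),\qquad\text{where}\quad\psi(y)=\int_0^y\frac{\rd s}{A+\rho s}.
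\]
The function $\psi$ is concave with $0<\psi'\le1$, so $S-\psi(\theta S+\rho t)$ increases with $S$. Put $\nu=\theta/(A+\rho t)\in[0,1)$. Step 2 yields
\begin{equation}\label{gap}
2R-\sigma_0\ge S_0-\psi(t+\theta t^2/12)\ge S_0-\psi(t)-\nu t^2/12 .
\end{equation}

\emph{Step 4: conclusion.} Direct subtraction gives
\[
\log(1+t)-\psi(t)=\theta\int_0^t\frac{(1/2-s)\,\rd s}{(1+s)(A+\rho s)}+\frac{\theta^2}2\int_0^t\frac{\rd s}{(1+s)(2+\rho(1+\rho)s)} .
\]
The second term is at least $\theta^2t/(4(1+t))\ge\theta^2t/8$. The primitive $\frac32\log(1+s)-s$ of $(1/2-s)/(1+s)$ is nonnegative on $[0,1]$. Integration by parts thus bounds the first term below by $\nu(\frac32\log(1+t)-t)$. Put $F(t)=\log(1+t)+\frac12\log(1+t^2)$. Substituting in \eqref{gap},
\[
2R-\sigma_0-\Delta_2\ge(1-\nu)\big(t+t^2/12-F(t)\big)+\nu\big(\tfrac32\log(1+t)-F(t)\big).
\]
The second bracket is nonnegative because $t^2\le t$. The first is positive because, for $t>0$,
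\[
F'(t)-1=\frac{t^2(1-t)}{(1+t)(1+t^2)}<\frac t6,
\]
which follows from $1-5t+7t^2>0$. Hence $R$ is admissible.

Finally, the uniform distribution maximizes $E_0(1)$ for every binary-input channel. At $\rho=1$ we have $\sigma_0=\log(1+t)=\log(2/(1+Z))$ and $\sigma_0+\Delta_2=F(t)$. These values are the same for all $R\le\Rc$, and we have just shown that $F(t)<2\Rc$. This proves the statement about \eqref{interval}.\hfill$\blacksquare$

\end{document}
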